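\documentclass[letterpaper,11pt]{article}
\usepackage{times}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\efair}{\mathrm{err}^{\mathtt{fair}}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\blind}{\texttt{group-blind}}
\newcommand{\aware}{\texttt{group-aware}}

\title{A Short Proof of the Sample Complexity of Fair Active Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit probably approximately correct and fair (PACF) ranking of $n$ items from Plackett-Luce comparisons, where errors are combined by an $\ell_p$ norm inside each group and an $\ell_q$ norm across groups. With $r=\min\{p,q\}$, the main theorem of \citet{GA24} places the group-blind sample complexity between $\Omega(n^{1+2/r}/\epsilon^2)$ and $O(n^{1+2/r}\log(n/\delta)/\epsilon^2)$. We give a short proof of both bounds. The lower bound is one application of the Cauchy--Schwarz inequality, which compares an instance with two score levels to an oracle that tosses fair coins. The upper bound needs only Hoeffding's inequality.

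A separate short argument on the same instance shows that the factor $\log(n/\delta)$ is necessary. This closes the gap for group-blind algorithms.
\end{abstract}

\section{Introduction}

A ranking learned from noisy comparisons will contain some mistakes. When the items are people, it matters which groups bear them. \citet{GA24} proposed an error measure that accounts for this, and asked how many adaptively chosen comparisons bring it below $\epsilon$ with probability $1-\delta$. Their main theorem answers the question, up to a logarithmic factor, for algorithms that do not see the group labels.

Most of their proof is devoted to the lower bound. It uses three score levels and $\binom{n/2}{n/4}$ alternative instances. A double counting argument bounds the probability of a certain event under each alternative, and a case analysis bounds the Kullback-Leibler (KL) divergence of each comparison. A change-of-measure inequality for stopping times is then summed over the alternatives.

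We show that a single alternative suffices, namely the one in which all scores are equal. Every ranking is correct on this instance, so it may look useless for a lower bound. However, a symmetric algorithm must output a uniformly random ranking there, and such a ranking is almost never correct on the hard instance. Our contributions are the following.
\begin{enumerate}
\item We prove the lower bound from first principles, with no KL divergence, no theorem on stopping times and no family of alternatives (Theorem~\ref{thm:main}(a)). The proof bounds the lower tail of the number of queries as well as its mean.
\item We prove the upper bound directly, in place of citing the guarantee of a ranking algorithm (Theorem~\ref{thm:main}(b)). The proof of the main theorem is thus self-contained.
\item We raise the lower bound by a factor $\log(n/\delta)$, so that the two bounds match (Theorem~\ref{thm:tight}). This settles the \blind\ half of the main open question of \citet{GA24}. It is not needed for Theorem~\ref{thm:main}.
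\end{enumerate}
Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:prelims} fixes the model, and Section~\ref{sec:results} states the results. Appendix~\ref{app:proofs} contains the complete proofs.

\section{Related Works}
\label{sec:related}

\paragraph{Fair active ranking.}
The problem and the two asymptotic bounds in Theorem~\ref{thm:main} are due to \citet{GA24}, and theirs is the only earlier proof we know. We keep three of their ideas. The first is to use either one group or $n$ singleton groups. The second is to take a score gap of about $\epsilon(4/n)^{1/r}$. The third is that one weak item in the top quarter of the ranking inflicts an error on many items.

\paragraph{Ranking in the Plackett-Luce model.}
\citet{SG19} showed that $\Theta(n\epsilon^{-2}\log(n/\delta))$ comparisons are necessary and sufficient to make the largest error of an item less than $\epsilon$. \citet{GA24} obtain their upper bound by calling \textsc{Beat-the-Pivot} from that paper. Our algorithm is a pairwise version of \textsc{Beat-the-Pivot} and its subroutine \textsc{Find-the-Pivot}, and we claim no novelty for its design.

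\paragraph{Lower bound techniques.}
Comparing with an instance whose arms are all identical is a standard step in bandit lower bounds \citep{ACFS02}. Bounding the success probability by a second moment and the success probability of a blind guess is the $\chi^2$ form of Fano's method; see \citet{CGZ16}. Gaining a logarithm by dividing $\delta$ among disjoint failure events goes back to \citet{KTAS12}, and \citet{SG19} use it for ranking. The closest analogue of Theorem~\ref{thm:tight} is the lower bound of \citet{RLS19} for finding $k$ of the best $m$ arms of a bandit. Symmetrization by random relabeling appears, for example, in \citet{SJR17}. We borrow these ideas, but use none of these results in our proofs.

\section{Preliminaries}
\label{sec:prelims}

\paragraph{Notation.}
The items are $[n]=\{1,\dots,n\}$. An \emph{instance} consists of scores $\theta_i\in(0,1]$, a partition of $[n]$ into groups $G_1,\dots,G_\gamma$ of sizes $n_1,\dots,n_\gamma$, and weights $w(h)=\phi_h/n_h$ with $1\le\phi_h\le n_h$. We fix $p,q\in[1,\infty)$ and put $r=\min\{p,q\}$, so that $2/r=\max\{2/p,2/q\}$.

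\paragraph{Plackett-Luce feedback.}
An algorithm queries pairs of items adaptively, and may use a random seed. On the query $\{i,j\}$, the oracle declares $i$ the winner with probability $P_{ij}=\theta_i/(\theta_i+\theta_j)$, independently of the past. We write $\tau$ for the number of queries and $\sigma$ for the ranking that is output. The \emph{sample complexity} is $\E[\tau]$.

\paragraph{Ranking performance.}
The error of item $i$ is
\[
d_i=\max\{\theta_i-\theta_j:\ j=i\text{ or $j$ precedes $i$ in }\sigma\}.
\]
The errors of a group and of the whole ranking are
\[
\err_h=\Big(\sum_{i\in G_h}d_i^{\,p}\Big)^{1/p},\qquad
\efair=\Big(\sum_{h\in[\gamma]}w(h)\,\err_h^{\,q}\Big)^{1/q}.
\]

\begin{definition}[\citealp{GA24}]
An algorithm is an \emph{$(\epsilon,\delta)$-PACF-Ranker} if, on every instance, it terminates and achieves $\efair<\epsilon$ with probability at least $1-\delta$. It is \blind\ if it does not see the group labels, and \aware\ otherwise. It is \emph{symmetric} if relabeling the items of an instance relabels the distribution of its output in the same way.
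\end{definition}

\begin{remark}
The normalization $\theta_i\le1$ comes from \citet{SG19}, and \citet{GA24} inherit it with \textsc{Beat-the-Pivot}. Some normalization is required, since scaling the scores scales the errors without changing the feedback. As in their proof, the groups and weights are chosen as part of the hard instance.
\end{remark}

\section{Theoretical Results}
\label{sec:results}

Throughout, $n\ge4$, $k=\lfloor n/4\rfloor$ and $\epsilon,\delta\in(0,1)$. The following is the main theorem of \citet{GA24}, with explicit constants.

\begin{theorem}[\blind\ sample complexity]
\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] There is an instance $\nu$ on which every \blind\ and symmetric $(\epsilon,\delta)$-PACF-Ranker satisfies
\begin{equation}
\label{eq:tail}
\PP\Big[\tau>\frac{k^{1+2/r}}{4\epsilon^2}\Big]\ \ge\ 1-\delta-e^{-k/5}.
\end{equation}
In particular, its sample complexity on $\nu$ is $\Omega\big(n^{1+\max\{2/p,2/q\}}/\epsilon^2\big)$.
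\item[(b)] There is a \blind\ and symmetric $(\epsilon,\delta)$-PACF-Ranker that always satisfies
\[
\tau\ \le\ 2n\Big\lceil\frac{72\,n^{2/r}}{\epsilon^2}\ln\frac{4n}{\delta}\Big\rceil
=O\Big(\frac{n^{1+\max\{2/p,2/q\}}}{\epsilon^2}\log\frac n\delta\Big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The $\Omega$ bound follows from \eqref{eq:tail} because $k\ge n/7$ and $1+2/r\le3$. For $\delta\le1/10$, the right side of \eqref{eq:tail} exceeds $0.08$ for all $n\ge4$, so the implied constant is absolute. For any $\delta<1$, the right side is at least $(1-\delta)/2$ once $k\ge5\ln\frac{2}{1-\delta}$. The original statement also lists the endpoints $\delta\in\{0,1\}$. At $\delta=0$ our proof of (a) is unchanged and (b) says nothing. At $\delta=1$ no queries are needed, so no lower bound can hold.
\end{remark}

The complete proof is in Appendix~\ref{app:main}. Its outline is as follows.

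\begin{proof}[Proof Sketch]
Give $2k$ items the score $1$ and the others the score $1-\Delta$, where $\Delta=\epsilon k^{-1/r}$. A correct ranking must begin with $k$ items of score $1$. If the oracle is replaced by fair coins, the output is uniformly random and does this with probability at most $2^{-k}$. Each true answer has bias at most $\Delta$, so by Cauchy--Schwarz the probability of doing it within $t$ true queries is at most $(e^{t\Delta^2}2^{-k})^{1/2}$. This is small for $t\le k/(4\Delta^2)$.

\textbf{Upper bound.} One pass over the items finds a pivot with at least half the maximum score. Sorting by the frequency of wins against the pivot makes every $d_i$ less than $\epsilon n^{-1/r}$. Finally, $\efair\le\|d\|_r$.
\end{proof}

The same instance also shows that the logarithm in (b) cannot be removed.

\begin{theorem}[matching lower bound]
\label{thm:tight}
Suppose $\epsilon k^{-1/r}\le3/4$. On the instance $\nu$ of Theorem~\ref{thm:main}, every \blind\ and symmetric $(\epsilon,\delta)$-PACF-Ranker satisfies
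\[
\E[\tau]\ \ge\ \frac{k^{1+2/r}}{\epsilon^2}\Big(\frac{1-\delta}{2}\ln\frac{n}{2\delta}-\ln2\Big).
\]
\end{theorem}

\begin{proof}[Proof Sketch]
An item of score $1$ appears in a correct top $k$ with probability at least $(1-\delta)/2$. If its score is lowered to $1-\Delta$, this event becomes one of more than $n/2$ disjoint and equally likely failures, so its probability is at most $2\delta/n$. Such a drop requires $\Omega(\Delta^{-2}\log(n/\delta))$ queries involving the item. See Appendix~\ref{app:tight}.
\end{proof}

\paragraph{Closing the gap.}
The hypothesis of Theorem~\ref{thm:tight} holds whenever $\epsilon\le3/4$ or $k\ge(4/3)^r$. For $\delta\le1/10$, the last factor is at least $\frac15\ln\frac n{2\delta}$. The optimal sample complexity is then $\Theta(n^{1+2/r}\epsilon^{-2}\log(n/\delta))$, with absolute constants. The same order holds for any fixed $\delta<1$ when $n$ is large.

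\paragraph{Removing the restriction on algorithms.}
Take any $(\epsilon,\delta)$-PACF-Ranker, and fix its groups and weights to be those of $\nu$. For these, $\efair=\|d\|_r$, which does not depend on the labeling. Running the ranker after a uniformly random relabeling therefore keeps its guarantee and makes it symmetric, and our proofs use nothing more. The resulting expected cost on $\nu$ is the average of the original expected costs over all permutations of the scores. Hence both lower bounds on $\E[\tau]$ hold for every ranker, on some permutation of the scores of $\nu$.

\section{Conclusion}

The \blind\ lower bound of \citet{GA24} reduces to the fact that a random ranking rarely begins with $k$ good items. The same instance determines the \blind\ sample complexity up to a constant factor. We have not treated their separate theorems on \aware\ algorithms, where the partition is prescribed. Finding the optimal sample complexity for each given partition and weight function is a natural next step.

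\appendix

\section{Missing Proofs from Section~\ref{sec:results}}
\label{app:proofs}

\subsection{Sample Complexity Bounds of Theorem~\ref{thm:main}}
\label{app:main}

\subsubsection{Upper bound}

We use the inequality of \citet{H63}: the average of $m$ independent Bernoulli variables differs from its mean by $\eta$ or more with probability at most $2e^{-2m\eta^2}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\eta=\epsilon n^{-1/r}/12$ and $m=\lceil\ln(4n/\delta)/(2\eta^2)\rceil$. To \emph{estimate} $P_{ij}$ means to query $\{i,j\}$ afresh $m$ times and record the fraction $\hat P_{ij}$ of wins of $i$. We set $\hat P_{ii}=P_{ii}=\frac12$. The algorithm first relabels the items uniformly at random, which makes it symmetric. It then takes two steps, neither of which looks at the groups.
\begin{enumerate}
\item Set $b=1$. For $i=2,\dots,n$, estimate $P_{ib}$, and replace $b$ by $i$ if $\hat P_{ib}>\frac12+\eta$.
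\item With the final $b$, estimate $P_{ib}$ for every $i$. Output the items in decreasing order of these estimates.
\end{enumerate}
There are fewer than $2n$ estimates, so $\tau\le2nm$, as claimed. Given the past, each estimate is off by $\eta$ or more with probability at most $\delta/(2n)$. So with probability at least $1-\delta$ all are off by less than $\eta$, and we assume this from now on.

In Step~1, an item $i$ that replaces $b$ has $P_{ib}>\frac12$, so $\theta_b$ never decreases. An item $i$ that does not replace $b$ has $P_{ib}\le\frac12+2\eta\le\frac23$, that is, $\theta_i\le2\theta_b$. Hence the final $b$ satisfies $\theta_i\le2\theta_b$ for all $i$.

If $j$ precedes $i$ in the output, then $P_{ib}-P_{jb}<2\eta$, and so
\[
\theta_i-\theta_j=(P_{ib}-P_{jb})\,(\theta_i+\theta_b)\,\frac{\theta_j+\theta_b}{\theta_b}
<2\eta\cdot2\cdot3=\epsilon n^{-1/r}.
\]
Thus $d_i<\epsilon n^{-1/r}$ for all $i$. Since $w(h)\le1$ and $\|\cdot\|_q,\|\cdot\|_p\le\|\cdot\|_r$,
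\[
\efair\le\Big(\sum_h\err_h^{\,r}\Big)^{1/r}\le\Big(\sum_i d_i^{\,r}\Big)^{1/r}<\epsilon.\qedhere
\]
\end{proof}

\subsubsection{Lower bound}

\paragraph{Class of instances.}
Use a single group if $p\le q$, and $n$ singleton groups otherwise. Give every group weight $1$. In both cases $\efair=\|d\|_r$. Let $\Delta=\epsilon k^{-1/r}\in(0,1)$. For $S\subseteq[n]$, let $\nu_S$ be the instance with
\[
\theta_i=1\quad(i\in S),\qquad\theta_i=1-\Delta\quad(i\notin S),
\]
and write $\PP_S$ and $\E_S$ for probability and expectation on $\nu_S$. Let $\Top$ be the set of the first $k$ items of the output.

\begin{lemma}
\label{lem:top}
If $|S|\ge2k-1$, then every $(\epsilon,\delta)$-PACF-Ranker has $\PP_S[\Top\subseteq S]\ge1-\delta$.
\end{lemma}

\begin{proof}
Suppose $j\in\Top\setminus S$. At most $k-1$ items precede $j$, so at least $k$ items of $S$ follow it. Each of them has error $\Delta$, which gives $\efair\ge k^{1/r}\Delta=\epsilon$.
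\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $S=[2k]$ and $\nu=\nu_S$. Write $\PP_0$ and $\E_0$ for the instance $\nu_{[n]}$, in which all scores are equal. Let
\[
t=\Big\lfloor\frac{k}{4\Delta^2}\Big\rfloor=\Big\lfloor\frac{k^{1+2/r}}{4\epsilon^2}\Big\rfloor,
\qquad\cE=\{\tau\le t\text{ and }\Top\subseteq S\}.
\]
The algorithm does not see the groups, and relabeling does not change equal scores. By symmetry, its output under $\PP_0$ is uniformly random. Hence
\[
\PP_0[\cE]\le\PP_0[\Top\subseteq S]=\prod_{j=0}^{k-1}\frac{2k-j}{n-j}\le2^{-k}.
\]

If the $s$-th query is $\{i,j\}$ with $i<j$, let $y_s=1$ if $i$ wins and $y_s=-1$ otherwise. Let $x_s=(\theta_i-\theta_j)/(\theta_i+\theta_j)$, computed with the scores of $\nu_S$, so that $|x_s|\le\Delta/(2-\Delta)\le\Delta$. If the algorithm has already stopped, let $y_s$ be a fresh fair sign and $x_s=0$. The seed and $y_1,\dots,y_{s-1}$ determine $x_s$. Given them, $y_s$ takes the value $y\in\{\pm1\}$ with probability $(1+x_sy)/2$ under $\PP_S$, and with probability $1/2$ under $\PP_0$. So the likelihood ratio of $(\text{seed},y_1,\dots,y_t)$ is
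\[
L=\prod_{s=1}^t(1+x_sy_s).
\]
Under $\PP_0$, the conditional mean of $(1+x_sy_s)^2$ given the past is $1+x_s^2\le e^{\Delta^2}$. Therefore $\E_0[L^2]\le e^{t\Delta^2}\le e^{k/4}$. The seed and $y_1,\dots,y_t$ determine whether $\cE$ occurs, so Cauchy--Schwarz gives
\[
\PP_S[\cE]=\E_0[L\,\mathbf 1_{\cE}]\le\sqrt{\E_0[L^2]\;\PP_0[\cE]}\le\sqrt{e^{k/4}\,2^{-k}}\le e^{-k/5}.
\]
By Lemma~\ref{lem:top}, $\PP_S[\tau>t]\ge\PP_S[\Top\subseteq S]-\PP_S[\cE]\ge1-\delta-e^{-k/5}$. As $\tau$ is an integer, this is \eqref{eq:tail}.
\end{proof}

\subsection{The Matching Lower Bound}
\label{app:tight}

Let $\kl(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$. Since binary entropy is at most $\ln2$, and $\ln u\le u-1$,
\begin{equation}
\label{eq:kl}
x\ln\frac1y-\ln2\ \le\ \kl(x,y)\ \le\ \frac{(x-y)^2}{y(1-y)}.
\end{equation}
In this subsection only, we use the standard change-of-measure inequality, with one Bernoulli arm for each pair of items.

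\begin{lemma}[{\citealp[Lemma~1]{KCG16}}]
\label{lem:kcg}
Consider two instances with win probabilities $P_{ij},P'_{ij}\in(0,1)$, and an algorithm that stops almost surely on both. Let $N_{ij}$ be the number of times it queries $\{i,j\}$. For every event $\cE$ determined by its run,
\[
\sum_{i<j}\E[N_{ij}]\,\kl(P_{ij},P'_{ij})\ \ge\ \kl\big(\PP[\cE],\PP'[\cE]\big),
\]
where $\PP,\E$ refer to the first instance and $\PP'$ to the second.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Again let $S=[2k]$. For $i\in S$, let $\cE_i=\{i\in\Top\subseteq S\}$, and let $N_i$ be the number of queries that involve $i$. When $\Top\subseteq S$, exactly half of the $2k$ events $\cE_i$ occur. By symmetry they are equally likely under $\PP_S$, so Lemma~\ref{lem:top} gives
\[
\PP_S[\cE_i]\ge(1-\delta)/2.
\]
Fix $i\in S$ and let $S'=S\setminus\{i\}$. The events $\{\Top\setminus S'=\{j\}\}$ for $j\notin S'$ are disjoint, and there are more than $n/2$ of them. Under $\PP_{S'}$ they are equally likely by symmetry, and their union has probability at most $\delta$ by Lemma~\ref{lem:top}. The event with $j=i$ is $\cE_i$, so
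\[
\PP_{S'}[\cE_i]\le2\delta/n.
\]
Passing from $\nu_S$ to $\nu_{S'}$ affects only the pairs that contain $i$. It changes $P_{ij}$ from $\frac12$ to $\frac{1-\Delta}{2-\Delta}$ if $j\in S'$, and from $\frac1{2-\Delta}$ to $\frac12$ if $j\notin S$. By \eqref{eq:kl}, the two divergences are at most $\frac{\Delta^2}{4(1-\Delta)}$ and $\frac{\Delta^2}{(2-\Delta)^2}$. Both are at most $\Delta^2$, because $\Delta\le3/4$. Lemma~\ref{lem:kcg} and \eqref{eq:kl} now give
\[
\Delta^2\,\E_S[N_i]\ \ge\ \frac{1-\delta}{2}\ln\frac{n}{2\delta}-\ln2.
\]
Sum this over the $2k$ items of $S$. The theorem follows from $\sum_{i\in S}N_i\le2\tau$ and $k/\Delta^2=k^{1+2/r}/\epsilon^2$.
\end{proof}

\end{document}
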